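# Optimal Rates for Policy Transfer Using Bisimulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A bisimulation metric lets an agent reuse the solution of a small Markov Decision Process (MDP) in a large one. Castro & Precup (2010) showed that one transferred action loses at most twice the distance to the nearest source state. Later bounds for the whole transferred policy are linear in the largest such distance $D$ and in the horizon $H$. We propose an algorithm that adds one Bellman backup to their pessimistic construction and keeps their guarantee. We bound its total regret on every finite MDP in terms of $D$, the distribution of action gaps, and the overlap between transition distributions. If gaps below $u$ have probability $O(u^\alpha)$ after each transition and the overlap coefficient is bounded, the regret is $O(H^{(1-\alpha)/2}D^{1+\alpha})$ for $\alpha<1$. For $\alpha\ge1$ it is $O(D^{1+\alpha})$, with no horizon factor. We prove a matching lower bound for every gap profile and overlap coefficient, even for agents that look $H/8$ steps ahead. Rules that use distances alone can be worse by a factor of order $H$.

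## Introduction

An agent that has solved one task should be able to do well on a similar one without starting over. Bisimulation metrics (Ferns et al., 2004) make "similar" precise, and Castro & Precup (2010) used them to decide which source action to copy at each state of a target MDP. Their main theorem bounds the loss of a copied action by twice the distance to the nearest source state.

This theorem concerns a single decision, and its worst case needs two actions whose values differ by about that distance. An agent makes many decisions, and in many tasks few of them are so close. One would like to know how much is lost in total. The available answers charge every step separately. They give regret $2HD$ in general (Tao et al., 2025a; 2025b), and order $HD^{1+\alpha}$ when combined with an action-gap condition (Farahmand, 2011; Hu et al., 2021).

In this paper we determine the optimal total regret, up to constants. We use the metric to build a pessimistic value estimate and act greedily with respect to it. The discounted error of this estimate is a supermartingale, so its variances along an entire trajectory sum to $O(D^2)$. When transitions overlap, a mistake of size $u$ requires variance of order $u^2$. Hence there are only about $D^2/u^2$ opportunities for such a mistake, however long the horizon is. A random-walk construction shows that this count cannot be improved.

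We begin with notation and earlier work, and then give the algorithm, its guarantee and the lower bound. Cheaper metrics, the optimistic metric and options come next, followed by an illustration.

## Background

We consider finite MDPs $M_i=\langle S_i,A_i,P_i,R_i\rangle$, a source ($i=1$) and a target ($i=2$). They share a discount factor $\gamma\in(0,1)$, and $H=1/(1-\gamma)$ is the horizon. Their optimal values are $V_i^*$ and $Q_i^*$, and $\pi^*$ is a deterministic optimal source policy. For a distribution $\nu$ and a function $f$, we write $\nu f=\sum_t\nu(t)f(t)$. The Bellman operator of the target is

$$(Bf)(t)=\max_{b\in A_2}\{R_2(t,b)+\gamma P_2(t,b)f\}.$$

A deterministic policy is *greedy* for $f$ if it attains this maximum at every state. We call $f$ a *subsolution* if $f\le Bf$. Iterating $B$ then gives $f\le V_2^*$.

The *gap* of an action is $\Delta(t,b)=V_2^*(t)-Q_2^*(t,b)$. For any policy $\pi$, possibly randomized and history-dependent, telescoping gives its *regret* from a start distribution $\nu$:

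$$\mathrm{Reg}_\nu(\pi)=\nu(V_2^*-V_2^\pi)=\mathbb E\sum_{k\ge0}\gamma^k\Delta(t_k,b_k).\tag{1}$$

Phillips (2006) analyzed bisimulation-based transfer along a given state mapping, and Castro & Precup (2010) derived the mapping from the metric. Tao et al. (2025a; 2025b) proved the whole-policy bound $2HD$ for nearest-state transfer of an optimal policy. Conditions on the frequency of small gaps originate in classification (Mammen & Tsybakov, 1999). Farahmand (2011) and Hu et al. (2021) used them to obtain fast rates for greedy policies, at the price of a factor $H$.

Several of our tools are established. Acting on distance-based lower bounds appears in Castro & Precup (2010) and Fonteneau et al. (2010). That a policy greedy for a subsolution earns at least that subsolution is the classical monotonicity argument (Puterman, 1994). Summing variances along a trajectory to save horizon factors follows Sobel (1982) and Azar et al. (2013).

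## Knowledge transfer with one backup

For $c:S_1\times S_2\to\mathbb R$, let $T_K(c)(P,Q)$ be the minimum expected value of $c$ over all couplings of $P$ and $Q$. Extend $c$ to state-action pairs by

$$c((s,a),(t,b))=|R_1(s,a)-R_2(t,b)|+\gamma T_K(c)(P_1(s,a),P_2(t,b)).$$

When $A_1=A_2$, the bisimulation metric $d_\sim$ is the fixed point of $F(c)(s,t)=\max_a c((s,a),(t,a))$. The lax metric $d_L$ (Taylor et al., 2009) is the fixed point of

$$F(c)(s,t)=\max\Big\{\max_a\min_b c((s,a),(t,b)),\ \max_b\min_a c((s,a),(t,b))\Big\}.$$

Both operators are monotone $\gamma$-contractions. Let $d$ be either metric. We use only two of its properties, valid for all $s$ and $t$:

$$|V_1^*(s)-V_2^*(t)|\le d(s,t),\tag{2}$$

$$\min_b d((s,\pi^*(s)),(t,b))\le d(s,t).\tag{3}$$

The first is the standard value bound (Ferns et al., 2004; Taylor et al., 2009; Tao et al., 2025b, Theorem 2). The second is immediate from the definitions. Put $\delta(t)=\min_s d(s,t)$, and fix $D>0$ with $\delta(t)\le D$ for all $t$.

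**Theorem 1.** (From Castro & Precup, 2010, Theorems 5 and 6) *Let $s$ be a source state nearest to $t$. Let $b=\pi^*(s)$ if $d=d_\sim$, and let $b$ minimize $d((s,\pi^*(s)),(t,b))$ if $d=d_L$. Then $\Delta(t,b)\le2\delta(t)$.*

Our improvement involves two properties of the target. Let $\mathcal N$ consist of the target's start distribution $\mu$ and all its transition distributions $P_2(t,b)$. Let $A_D(t)=\{b:\Delta(t,b)\le2D\}$. For $\nu\in\mathcal N$, define

$$\underline\nu(t')=\sum_t\nu(t)\min_{b\in A_D(t)}P_2(t,b)(t').$$

This much mass reaches $t'$ one step after $\nu$, whichever nearly optimal actions are taken.

**Definition 2.** *A nondecreasing function $\varphi:[0,\infty)\to[0,1]$ is a gap profile of the target if, for all $\nu\in\mathcal N$ and $u\ge0$,*

$$\nu\{t:\ 0<\Delta(t,b)\le u\text{ for some }b\}\le\varphi(u).$$

*A number $\Lambda\in[0,\infty]$ is an overlap coefficient if, for all $\nu\in\mathcal N$, all $t$ with $\nu(t)>0$ and all $a,b\in A_D(t)$,*

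$$\sum_{t'}\frac{\big(P_2(t,a)(t')-P_2(t,b)(t')\big)^2}{\underline\nu(t')}\le\Lambda.$$

*Here $0/0=0$, and a positive number divided by $0$ is infinite.*

A small $\Lambda$ means that the transitions overlap well. No MDP is excluded, since $\varphi\equiv1$ and $\Lambda=\infty$ are always valid. The rate we obtain is

$$W(r)=\sup_{0<u\le r\min\{1,\sqrt\Lambda\}}u\,\varphi(u)\,\min\Big\{H,\frac{\Lambda r^2}{u^2}\Big\},\tag{4}$$

with $W=0$ if $\Lambda=0$. The three factors are the size of a mistake, its probability, and the number of opportunities to make it. The algorithm does not need to know $\varphi$, $\Lambda$ or $D$.

**Algorithm 1** backupTransfer($M_1,M_2$)

```
Compute d and V1*
for all t ∈ S2 do
    L(t) ← max_{s∈S1} [ V1*(s) − d(s,t) ]
end for
for all t ∈ S2 do
    π(t) ← arg max_{b∈A2} [ R2(t,b) + γ P2(t,b) L ]
end for
return π
```

The pessimistic algorithm of Castro & Precup also computes $L$, and then transfers the action of the maximizing source state. Algorithm 1 replaces that step with one sweep over the target model. Four lemmas lead to its guarantee.

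**Lemma 3.** *$L$ is a subsolution, and $V_2^*(t)-L(t)\le2\delta(t)$ for all $t$.*

*Proof.* Let $s$ attain $L(t)$, let $a=\pi^*(s)$, and let $b$ attain the minimum in (3). Average the inequality $L(t')\ge V_1^*(s')-d(s',t')$ over an optimal coupling of $P_1(s,a)$ and $P_2(t,b)$. This gives

$$R_2(t,b)+\gamma P_2(t,b)L\ \ge\ V_1^*(s)-d((s,a),(t,b))\ \ge\ L(t).$$

If instead $s$ is nearest to $t$, then (2) gives $L(t)\ge V_1^*(s)-\delta(t)\ge V_2^*(t)-2\delta(t)$. □

In the next three lemmas, $L$ may be any subsolution whose error $x=V_2^*-L$ is at most $2D$. Thus $0\le x\le2D$. Let $\pi$ be greedy for $L$, let $P^\pi$ be its transition matrix, and put $g(t)=\Delta(t,\pi(t))$.

**Lemma 4.** *$x\ge g+\gamma P^\pi x$. Consequently $g\le V_2^*-V_2^\pi\le x$.*

*Proof.* We have $V_2^*(t)=g(t)+R_2(t,\pi(t))+\gamma(P^\pi V_2^*)(t)$ and $L(t)\le R_2(t,\pi(t))+\gamma(P^\pi L)(t)$. Subtracting gives the first claim. Iterating it gives $x\ge\sum_k\gamma^k(P^\pi)^kg$, and this sum is $V_2^*-V_2^\pi$ by (1). □

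For $\nu\in\mathcal N$, let $u(\nu)=\max\{g(t):\nu(t)>0\}$. Let $v(\nu)$ be the variance of $x$ under the distribution $\nu P^\pi$.

**Lemma 5.** *If $\Lambda<\infty$, then $u(\nu)^2\le\gamma^2\Lambda\,v(\nu)$ for all $\nu\in\mathcal N$.*

*Proof.* By Lemma 4, $\pi(t)\in A_D(t)$ at every state, so $\underline\nu\le\nu P^\pi$. Fix $t$ with $\nu(t)>0$ and an optimal action $a$ at $t$. Put $e=P_2(t,a)-P_2(t,\pi(t))$. Since $\pi$ is greedy for $L$,

$$g(t)=\big[R_2(t,a)-R_2(t,\pi(t))+\gamma\,eL\big]+\gamma\,ex\ \le\ \gamma\,ex.$$

The entries of $e$ sum to zero, so we may subtract the constant $\bar x=\nu P^\pi x$ from $x$. Also $e$ vanishes wherever $\underline\nu$ does, because $\Lambda<\infty$. By Cauchy–Schwarz,

$$(ex)^2\le\Big(\sum_{t'}\frac{e(t')^2}{\underline\nu(t')}\Big)\Big(\sum_{t'}\underline\nu(t')(x(t')-\bar x)^2\Big)\le\Lambda\,v(\nu).\qquad\square$$

Now run $\pi$ from some $\nu_0\in\mathcal N$, and set $\nu_{k+1}=P_2(t_k,\pi(t_k))\in\mathcal N$. Given $t_0,\dots,t_{k-1}$, the state $t_k$ has law $\nu_k$ and the state $t_{k+1}$ has law $\nu_kP^\pi$.

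**Lemma 6.** $\displaystyle\sum_{k\ge0}\gamma^{k+1}\,\mathbb E\,v(\nu_k)\le8D\min\{D,\nu_0x\}$.

*Proof.* On $[0,2D]$ the function $\psi(y)=y(4D-y)$ is concave and nondecreasing, with $\psi(0)=0$. Hence $\gamma\psi(y)\le\psi(\gamma y)$. Since $\gamma P^\pi x\le x$ by Lemma 4, for every $k$ we have

$$\gamma\psi(\nu_kP^\pi x)\le\psi(\nu_kx),\qquad\gamma\psi(\nu_{k+1}x)\le\psi(x(t_k)).\tag{5}$$

The linear part of $\psi$ cancels in the identity

$$v(\nu_k)=\psi(\nu_kP^\pi x)-\mathbb E[\psi(x(t_{k+1}))\mid t_0,\dots,t_{k-1}].$$

Put $C_k=\mathbb E\,\psi(\nu_kx)\ge0$. Applying (5) to the two terms gives $\gamma\,\mathbb E\,v(\nu_k)\le C_k-\gamma^2C_{k+2}$. After multiplication by $\gamma^k$, the right sides telescope to at most $C_0+\gamma C_1$.

By (5) and Jensen's inequality, $\gamma C_1\le\mathbb E\,\psi(x(t_0))\le C_0$. Finally, $C_0=\psi(\nu_0x)\le4D\min\{D,\nu_0x\}$. □

The lemmas combine to give our main result.

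**Theorem 7.** *For any two finite MDPs, the policy $\pi$ returned by Algorithm 1 satisfies*

$$\Delta(t,\pi(t))\le V_2^*(t)-V_2^\pi(t)\le2\delta(t)\quad\text{for all }t\in S_2,$$

*and*

$$\mathrm{Reg}_\nu(\pi)\le\min\{2D,\ 3W(2D)\}\quad\text{for all }\nu\in\mathcal N.$$

*If $\varphi(u)\le u/\sigma$ for all $u$ and $\Lambda<\infty$, then also*

$$\mathrm{Reg}_\nu(\pi)\le\frac{8\Lambda D}{\sigma}\min\{D,\ 2\nu\delta\}.\tag{6}$$

*Proof.* The first claim and the bound $2D$ follow from Lemmas 3 and 4. Take $\nu_0=\nu$ and write $u_k=u(\nu_k)\le2D$. A state in the support of $\nu_k$ with $g(t)>0$ has a gap in $(0,u_k]$. So $\nu_kg\le u_k\varphi(u_k)$, and (1) gives

$$\mathrm{Reg}_\nu(\pi)\le\sum_k\gamma^k\,\mathbb E[u_k\varphi(u_k)].\tag{7}$$

If $\Lambda=\infty$, then $u_k\varphi(u_k)\le W(2D)/H$ and we are done. If $\Lambda=0$, then $u_k=0$ by Lemma 5. Otherwise, Lemmas 5 and 6 give

$$\sum_k\gamma^k\,\mathbb E\,u_k^2\le8\Lambda D\min\{D,\nu x\}.\tag{8}$$

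Since $x$ takes values in $[0,2D]$, we have $v(\nu_k)\le D^2$, and so $u_k\le2D\min\{1,\sqrt\Lambda\}$. By (4),

$$u_k\varphi(u_k)\le W(2D)\Big(\frac1H+\frac{u_k^2}{4\Lambda D^2}\Big).$$

Substituting in (7) and using (8) gives $\mathrm{Reg}_\nu(\pi)\le(1+2)W(2D)$. For (6), use $u_k\varphi(u_k)\le u_k^2/\sigma$ in (7), followed by (8) and $x\le2\delta$. □

The first display keeps the guarantee of Theorem 1. It uses only monotonicity and serves as our baseline; the improvement lies in the bounds involving $\varphi$ and $\Lambda$. From a fixed initial state, these bounds apply to everything after the first action, by taking $\nu=P_2(t,\pi(t))$.

We next show that $W$ is the right rate. An agent that reads the whole target model can solve it, so a lower bound needs some restriction. Call a transfer rule *local* if it knows the transition probabilities only at states reachable in at most $H/8$ steps from those it has visited. It may know the source, $\mu$, all target rewards, and all state and state-action distances. It may also randomize and use its history. Algorithm 1 is local.

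**Theorem 8.** *Fix $H\ge8$, $D>0$, $\Lambda\in[0,\infty]$ and a nondecreasing $\varphi$ with values in $[0,1]$. Consider the instances with $\max_t\delta(t)\le D$, gap profile $\varphi$ and overlap coefficient $\Lambda$. For every local rule, the supremum of $\mathrm{Reg}_\mu$ over these instances is at least*

$$\frac1{128}\min\{2D,\ W(D/8)\}.$$

*One source state and two actions suffice.*

*Proof.* The case $\Lambda=0$ is trivial. If $\Lambda=\infty$, replace it by $H$, which leaves $W$ unchanged. Fix $0<u\le(D/8)\min\{1,\sqrt\Lambda\}$, and put

$$w=u\varphi(u)\min\{H,\Lambda(D/8)^2/u^2\}.$$

We construct two targets, indexed by $\theta=\pm1$, on which the regrets sum to at least $\min\{2D,w\}/64$.

*Parameters.* Set

$$\beta=\min\{\tfrac12,\sqrt{\Lambda/8}\},\qquad q=\min\{\tfrac12,1/\Lambda\},\qquad h=\frac u{2\beta}.$$

Then $4\beta^2/q=\Lambda$ and $h\le\sqrt2D/8\le D/4$. Set also

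$$n=\Big\lfloor\frac D{4h}\Big\rfloor,\quad m=\Big\lfloor\frac H8\Big\rfloor,\quad N=\min\Big\{m,\Big\lfloor\frac{n^2}q\Big\rfloor\Big\},\quad\rho=\min\Big\{\varphi(u),\frac n{2\beta N}\Big\}.$$

The integers $n,m,N$ are positive, and $D/8\le hn\le D/4$. Moreover, $\gamma^{4m}\ge1-4m/H\ge1/2$.

*Construction.* The actions are $\pm1$. The source has one state $s$, with zero rewards. The target has states $(i,z,\iota)$, with time $0\le i<4m$, integer position $|z|\le n$ and flag $\iota\in\{0,1\}$. It starts at $i=z=0$, and each step increases $i$ by one. The flag is drawn independently at the start and at every step, and equals $1$ with probability $\rho$.

Call a state *active* if $i$ is even, $i<2N$ and $|z|<n$. Call it *live* if it is active and $\iota=1$.

- At a live state, action $a$ moves $z$ by $a$ with probability $(1+\beta)/2$, and by $-a$ otherwise. Both actions have reward $-\gamma^{-i}u/2$.
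- At any other active state, $z$ moves by $+1$ or $-1$ with probability $q/2$ each, and otherwise stays. The reward is zero.
- At an inactive state, $z$ stays and the reward is zero.

From the last layer $i=4m-1$, the process goes to one of two states $t_\pm$, with probabilities $\frac12\pm\theta\gamma^{-4m}hz/D$. These lie in $[0,1]$. State $t_\pm$ pays $\pm D/2$ and leads to an absorbing state with zero reward. Only the probabilities out of the last layer depend on $\theta$.

*Gaps.* Backward induction gives $V_2^*(i,z,\iota)=\gamma^{-i}\theta hz$. Indeed, this holds in the last layer, the position has zero drift at non-live states, and at a live state

$$Q_2^*((i,z,1),a)=\gamma^{-i}\big[\theta hz+(\theta a-1)u/2\big].$$

So the only positive gaps are those of action $-\theta$ at live states, and they equal $\gamma^{-i}u\ge u$. Every $\nu\in\mathcal N$ gives the live states mass at most $\rho\le\varphi(u)$. Hence $\varphi$ is a gap profile.

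*Overlap.* The two actions differ only at live states. If $\nu\in\mathcal N$ charges a live state, then $\nu$ is either $\mu$ or a transition out of an odd layer. It is therefore supported on active states with a single value of $(i,z)$. Let $p$ be the law of the flag. Then $\underline\nu(i+1,z\pm1,\iota')\ge p(\iota')q/2$. The two actions' probabilities differ by $\beta p(\iota')$ at these states and agree elsewhere. The sum in Definition 2 is thus at most $4\beta^2/q=\Lambda$.

*Distances.* For either metric, $d(s,\cdot)$ is the optimal value function of the target with rewards $|R_2|$. Since $d(s,t_+)=d(s,t_-)=D/2$, no state or state-action distance depends on $\theta$. Each live state contributes at most $u$, and the expected number of future live states is at most $\rho N$. As $u\rho N\le hn$,

$$d(s,t)\le D/2+u+u\rho N\le D/2+D/8+D/4\le D.$$

*Regret.* Active states occur at times at most $2m-2$. Until then a local rule sees no transitions out of layers beyond $3m-2$. The trajectory up to time $2m-1$ therefore has the same law in both targets.

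Let $\tau$ be the number of active states visited. Each is live with probability $\rho$, independently of the past. At a live state the chosen action is wrong for exactly one $\theta$. By (1), the two regrets sum to $u\rho\,\mathbb E\tau$.

Let $Z$ be the position at time $2m-1$. Averaging over the flag, an active step increases $z^2$ in expectation by at most

$$\rho\big(2\beta(n-1)+1\big)+(1-\rho)q\ \le\ 2\beta n\rho+2q\ \le\ \frac{3n^2}N.$$

The first inequality holds because $\beta=1/2$ or $q=1/2$. The second follows from the definitions of $\rho$ and $N$. Hence $\mathbb EZ^2\le3n^2\,\mathbb E\tau/N$. On every trajectory, $|Z|=n$ or $\tau=N$, so

$$1\le\frac{\mathbb EZ^2}{n^2}+\frac{\mathbb E\tau}N\le\frac{4\,\mathbb E\tau}N.$$

The regrets thus sum to at least $u\rho N/4=\frac14\min\{u\varphi(u)N,\ hn\}$.

Finally, $m\ge H/16$ and $n^2/q\ge\Lambda(D/8)^2/u^2$, so $u\varphi(u)N\ge w/16$. Together with $hn\ge D/8$, this shows that the sum is at least $\min\{2D,w\}/64$. One target incurs at least half of it. Taking the supremum over $u$ completes the proof. □

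For power-law gap profiles the two theorems give an explicit rate.

**Corollary 9.** *Let $\varphi(u)=\min\{1,(u/\sigma)^\alpha\}$ with $\alpha,\sigma>0$. Let $H\ge8$ and $1\le\Lambda\le H$. Up to factors depending only on $\alpha$, the minimax regret of local rules is*

$$\min\Big\{D,\ \Lambda^{\frac{1+\alpha}2}H^{\frac{1-\alpha}2}\frac{D^{1+\alpha}}{\sigma^\alpha}\Big\}\ \text{ if }\alpha\le1,\qquad\min\Big\{D,\ \Lambda\frac{D^{1+\alpha}}{\sigma^\alpha}\Big\}\ \text{ if }\alpha\ge1.$$

*Algorithm 1 attains it. For $\Lambda>H$, the rate is that of $\Lambda=H$.*

*Proof.* On $(0,r]$, the function $u^{1+\alpha}\min\{H,\Lambda r^2/u^2\}$ increases up to $u=r\sqrt{\Lambda/H}$ and is proportional to $u^{\alpha-1}$ afterwards. Its maximum is at that point if $\alpha\le1$, and at $u=r$ if $\alpha\ge1$.

Substituting the maximizer bounds $W(r)$ from above. The bound is exact unless the maximizer exceeds $\sigma$, in which case $W(r)\ge r$. Now apply Theorem 7 with $r=2D$ and Theorem 8 with $r=D/8$. The function $W$ is the same for all $\Lambda\ge H$. □

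Two examples show that neither step of Algorithm 1 can be dropped.

*Distances without the backup.* Keep the one-state source. The target waits in a zero-reward state, and enters a decision state with probability $\rho=\varphi(2D)$ at the start and at each step. There, action $a=\pm1$ pays $\theta aD$ and leads to an absorbing zero-reward state. This target has $\delta\le D$, gap profile $\varphi$ and $\Lambda=0$, and no distance depends on $\theta$.

For a rule that sees the target only through distances, the regrets for $\theta=\pm1$ sum to

$$\frac{2D\rho}{1-\gamma+\gamma\rho}\ge D\min\{1,H\varphi(2D)\}.$$

This covers all the algorithms of Castro & Precup and the nearest-state rule of Tao et al. With $\alpha=1$, constant $\Lambda$ and $D=\sigma/H$, their worst-case regret is $\Omega(D)$, whereas that of Algorithm 1 is $O(D/H)$.

*The backup without pessimism.* Let the target have states $(j,\iota)$, where $j=\pm1$ and the flag $\iota$ is drawn afresh at the start and at each step, with mean $\rho=\varphi(D/4)$. If $\iota=0$, the next $j$ is uniform. If $\iota=1$, it equals the chosen action with probability $3/4$, and action $+1$ costs $D/4$. All other rewards are zero. Then $V_2^*=0$, and $\Lambda=2$ is an overlap coefficient.

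Let the source consist of two copies of the target, with all rewards shifted by $\pm D/H$. Each target state is within $D$ of both its copies, and by (2) no source state is closer. So $\hat V(j,\iota)=jD$ is a valid choice of nearest-state values. For $\gamma>1/4$, the policy greedy for $\hat V$ always pays the cost, and its regret is $HD\varphi(D/4)/4$.

## Speeding up the computation

Castro & Precup reduce the cost of the metric by keeping only optimal source actions. Following the proof of their Lemma 7, we take their $d_\approx$ to be the fixed point of

$$F(c)(s,t)=\max_b c((s,\pi^*(s)),(t,b)).$$

That lemma states (2) for $d_\approx$, and (3) is immediate. Theorem 7 therefore holds for $d=d_\approx$ too, which strengthens their Theorem 10. In addition, neither the metric nor the source solution has to be exact.

**Theorem 10.** *Let $\bar\pi$ be a deterministic source policy with $V_1^*-V_1^{\bar\pi}\le\varepsilon$. Let $\eta\ge0$, and let $c\le d$ satisfy*

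$$\min_b c((s,\bar\pi(s)),(t,b))\le c(s,t)+\eta\quad\text{for all }s,t.$$

*Run Algorithm 1 with $c$ and $V_1^{\bar\pi}$. Then Theorem 7 holds after adding $(\varepsilon+H\eta)/2$ to both $\delta$ and $D$, including in Definition 2.*

*Proof.* Put $L_0(t)=\max_s[V_1^{\bar\pi}(s)-c(s,t)]$. The proof of Lemma 3 gives $BL_0\ge L_0-\eta$ and $V_2^*-L_0\le2\delta+\varepsilon$. Since $1+\gamma H=H$, the function $L_0-H\eta$ is a subsolution. It has the same greedy policies as $L_0$, so Lemmas 4–6 and the proof of Theorem 7 apply. □

For example, with $\bar\pi=\pi^*$ one may stop at any iterate $c=F^j(0)$ and take $\eta=\|F(c)-c\|_\infty$.

Transfer also speeds up solving the target. Policy iteration is a form of Newton's method (Puterman & Brumelle, 1979). With one extra backup per round, our bound gives it a region of quadratic convergence that does not shrink with $H$.

**Corollary 11.** *Suppose $\varphi(u)\le u/\sigma$, and that $\kappa=2\Lambda/\sigma$ satisfies $0<2\kappa D<1$. Let $\pi_1$ be the output of Algorithm 1, and let $\pi_{j+1}$ be greedy for $BV_2^{\pi_j}$. Then $\mathrm{Reg}_\nu(\pi_j)\le\kappa^{-1}(2\kappa D)^{2^j}$ for all $\nu\in\mathcal N$.*

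*Proof.* Decreasing $D$ shrinks $A_D(t)$ and increases $\underline\nu$, so $\Lambda$ remains an overlap coefficient. By (7) and (8), a subsolution with error at most $r\le2D$ therefore has a greedy policy with regret at most $\kappa r^2$.

Since $V_2^{\pi_j}\le BV_2^{\pi_j}$, monotonicity shows that $BV_2^{\pi_j}$ is a subsolution. Its error at $t$ is at most $\gamma P_2(t,a)(V_2^*-V_2^{\pi_j})$ for an optimal action $a$. This is at most $\max_{\nu\in\mathcal N}\mathrm{Reg}_\nu(\pi_j)$, and induction completes the proof. □

## Optimistic approach

The best performer in the experiments of Castro & Precup uses

$$d_{Opt}(s,t)=\min_b d_\approx((s,\pi^*(s)),(t,b)),$$

for which they give no guarantee. In Algorithm 1 this choice keeps all of our bounds.

**Corollary 12.** *Algorithm 1 run with $d_{Opt}$ satisfies Theorem 7, with $\delta(t)=\min_sd_\approx(s,t)$.*

*Proof.* We have $d_{Opt}\le d_\approx$. Since $T_K$ is monotone in its cost,

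$$\min_bd_{Opt}((s,\pi^*(s)),(t,b))\le\min_bd_\approx((s,\pi^*(s)),(t,b))=d_{Opt}(s,t).$$

Apply Theorem 10 with $c=d_{Opt}$, $d=d_\approx$ and $\varepsilon=\eta=0$. □

## Transfer with options

Consider finitely many options (Sutton et al., 1999), each available at every state. An option lasts at least one step, so its discounted transition model $Pr(\cdot|t,o)$ has mass at most $\gamma$. Set $P(t,o)=Pr(\cdot|t,o)/\gamma$, and send the remaining mass to a new absorbing state with zero reward. With the options' expected discounted rewards, this is an MDP with the same Bellman equations.

All our upper bounds apply to the MDPs obtained in this way, with regret measured against the best policy over options. The resulting metric differs from the one in Theorem 13 of Castro & Precup, which multiplies the discounted model by $\gamma$ again. We make no claim about that metric.

## An illustration

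The quantities in Definition 2 can be bounded without solving the target. Take a gridworld in which all actions at a cell have the same possible next cells, each with probability at least $p$. The four-room task of Castro & Precup has this property with $p=0.025$.

Add observed action costs $\xi_b$, drawn independently and uniformly from $\{\sigma/J,2\sigma/J,\dots,\sigma\}$ at each step. A state is a cell together with the current costs, and the start cell is fixed.

If $\nu\in\mathcal N$ charges a cell, it gives that cell mass at least $p$. So $\underline\nu$ is at least $p^2J^{-|A_2|}$ on each possible successor state, and we may take $\Lambda=2/p^2$.

Given the cell, the difference between the optimal values of actions $a$ and $b$ is a constant plus $\xi_b-\xi_a$. A union bound over pairs of actions gives a gap profile with $\varphi(u)\le|A_2|^2(u/\sigma+1/J)$. Since $u\min\{H,\Lambda r^2/u^2\}\le r\sqrt{\Lambda H}$, Theorem 7 yields

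$$\mathrm{Reg}_\mu(\pi)\le|A_2|^2\Big(\frac{24D^2}{p^2\sigma}+\frac{9D\sqrt H}{pJ}\Big).$$

The second term vanishes as the costs become finely spread. The first has a crude constant, but it is quadratic in $D$. It has no further dependence on the horizon, the size of the grid or its mixing time.

## Discussion and future work

Combining Theorem 1 with the usual action-gap argument gives regret $2HD\varphi(2D)$. The quantity $W(2D)$ never exceeds this. It can be smaller than both this bound and the baseline $2D$ by a factor of order $H$. When $\Lambda\ge H$ there is no such gain, and Theorem 8 shows that none is possible in the worst case.

Our gap condition is imposed after each transition, while Hu et al. (2021) impose theirs on the normalized discounted occupancy measure. Their weaker condition cannot give our rate. In the proof of Theorem 8, take $\Lambda=2$, $u=D/8$, $N=1$ and $\rho=\min\{1,H\varphi(u)\}$. Live states then have occupancy at most $\varphi(u)$, yet one target forces regret $\frac D{16}\min\{1,H\varphi(D/8)\}$.

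The work closest in technique concerns KL-regularized MDPs. Liu (2026a) uses a martingale identity to sharpen the horizon dependence of sample complexity. Liu (2026b) analyzes pessimistic policies through the slack accumulated along a trajectory. In those papers the regularizer supplies the second-order behavior. Here the objective is unregularized, and that role is played by Lemma 5 together with the gap profile.

Our upper and lower bounds differ by constants, both in front of $W$ and in its argument, and the exact values remain open. It would also be useful to handle actions whose transition distributions overlap only after several steps.
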